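# A Short Proof of Sparse Non-Negative Recovery from Biased Subgaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shadmi, Jung and Caire [1] showed that non-negative least squares (NNLS) recovers sparse non-negative vectors from noisy, biased subgaussian measurements, under a sampling condition that does not involve the bias. We give an elementary, self-contained proof of their theorem, with smaller constants. The centered sensing matrix is tested on one explicit finite grid, and a variance identity extends the resulting lower bound to all vectors. The error bound then follows from two linear inequalities.

## I. INTRODUCTION

Sparse recovery programs such as the LASSO and basis pursuit denoising contain a parameter that must be matched to the noise level. For non-negative signals, which occur in imaging and in activity detection, this tuning can often be avoided. If some linear combination of the rows of the sensing matrix is strictly positive (the $\mathcal M^+$ criterion), the measurements already control the $\ell_1$-norm of the signal, and a least squares fit over the positive orthant can suffice.

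Kueng and Jung proved in [2] that the $\mathcal M^+$ criterion and the robust null space property (NSP) together give an error bound for NNLS. They reweight the matrix and apply the stability theorem for $\ell_1$-recovery [3, Theorem 4.25]. Shadmi, Jung and Caire verified both conditions in [1] for biased subgaussian matrices. They subtract pairs of rows and use Mendelson's small ball method [4], which rests on symmetrization, contraction and concentration for a supremum. They also need the Paley–Zygmund inequality, a convex hull lemma and Dudley's inequality.

There are other routes to the NSP. Baraniuk et al. [5] obtained the restricted isometry property from a net on each sparse coordinate subspace, after which a block decomposition gives the NSP [3, Ch. 6]. Jeong, Li, Plan and Yılmaz [6, Sec. 5.2] removed the mean of a $0/1$ matrix by a projection, as we do below, and then applied a uniform deviation inequality.

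Closest to our argument are Oliveira [7, Lemma 5.1] and Lecué and Mendelson [8, Lemma 2.7]. They use Maurey's empirical method [9] to extend a lower bound from sparse vectors to arbitrary ones. The bound on *all* sparse vectors is established first, by a PAC-Bayesian argument in [7] and by VC theory in [8].

**Our contribution:** We observe that this first step can be omitted. Maurey's averages lie in a fixed finite grid, which is small enough for a direct union bound. The probabilistic part thus reduces to Chernoff bounds for a single vector. We then deduce the NNLS error bound without passing through the NSP. This gives a complete proof of the following result of [1] (informal version).

**Theorem 1.** *Let the rows of $A\in\mathbb R^{m\times n}$ be independent isotropic $1$-subgaussian vectors shifted by $\mu\mathbf 1$, where $\mu>0$. Let $q\ge2$ and $m\gtrsim s^{2-2/q}\log(en/s)$. With probability at least $1-e^{-m/64}-2ne^{-\mu^2m/16}$, for all $x_0\ge0$, all $\eta$ and all $p\in[1,q]$, every NNLS solution $\hat x$ for $y=Ax_0+\eta$ obeys*
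$$
\|\hat x-x_0\|_p\lesssim\frac{\sigma_s(x_0)_1}{s^{1-1/p}}+s^{1/p-1/q}\Big(1+\frac1\mu\Big)\frac{\|\eta\|_2}{\sqrt m}.
$$

Theorem 3 in Section III-C gives the precise form. Section IV checks that it contains [1, Theorem 6], including the numerical constants.

## II. SYSTEM MODEL AND OBJECTIVES

A signal $x_0\in\mathbb R^n_+$ is observed through $y=Ax_0+\eta$, where $A\in\mathbb R^{m\times n}$ and the noise $\eta\in\mathbb R^m$ is arbitrary. The estimate is any
$$
\hat x\in\operatorname*{arg\,min}_{x\in\mathbb R^n_+}\|y-Ax\|_2. \tag{1}
$$
Throughout, $1\le s\le n$ is an integer, $q\ge2$, $0<\rho<1/3$, and
$$
r=s^{1-1/q}.
$$
Thus $r^2\ge s$, and Hölder's inequality gives $\|v_S\|_1\le r\|v_S\|_q$ for the restriction $v_S$ of $v$ to any set $S$ of at most $s$ indices. We write $\sigma_s(x)_1$ for the $\ell_1$-distance from $x$ to the $s$-sparse vectors.

### A. Two Conditions on the Sensing Matrix

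The first condition is a form of the robust width property of Cahill and Mixon [10].

**Definition 1.** $A$ satisfies the *width inequality* with constant $\tau>0$ if
$$
\|v\|_2\le\frac{\rho}{2r}\|v\|_1+\tau\|Av\|_2\qquad\text{for all }v\in\mathbb R^n. \tag{2}
$$

**Definition 2.** $A$ satisfies the *$\mathcal M^+$ criterion* with $t\in\mathbb R^m$ if $w=A^Tt$ has strictly positive entries. In that case we put
$$
\kappa=\frac{\max_jw_j}{\min_jw_j},\qquad \omega=\frac1{\min_jw_j}.
$$

In the notation $W=\operatorname{diag}(w)$ of [1], $\kappa=\|W\|\|W^{-1}\|$ and $\omega=\|W^{-1}\|$.

### B. Non-negative Sparse Recovery via NNLS

The next statement takes the place of [2, Theorem 4]. As in that proof, the $\mathcal M^+$ criterion enters through $\langle w,v\rangle=\langle t,Av\rangle$.

**Theorem 2.** *Suppose that $A$ satisfies (2) and the $\mathcal M^+$ criterion with $t$, and that $\kappa\rho<1$. Then for all $x_0\ge0$, all $\eta$ and all $p\in[1,q]$, every solution of (1) obeys*
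$$
\|\hat x-x_0\|_p\le\frac{C}{s^{1-1/p}}\sigma_s(x_0)_1+\frac{D}{s^{1/q-1/p}}\big(\|t\|_2+\tau\big)\|\eta\|_2, \tag{3}
$$
*where*
$$
C=\frac{2\kappa}{1-\kappa\rho},\qquad D=\frac{4\max\{\kappa,\omega\}}{1-\kappa\rho}. \tag{4}
$$

*Proof.* Put $v=\hat x-x_0$ and $\sigma=\sigma_s(x_0)_1$. Since $x_0$ is feasible in (1),
$$
\|Av\|_2\le\|A\hat x-y\|_2+\|\eta\|_2\le2\|\eta\|_2 .
$$
Let $S$ index the $s$ largest entries of $x_0$. Because $\hat x\ge0$, the negative part of $v$ satisfies $v^-\le x_0$ entrywise. Hence $\|v^-\|_1\le\|v_S\|_1+\sigma\le r\|v\|_q+\sigma$. Writing $|v_j|=v_j+2v_j^-$, we get
$$
\|v\|_1\le\omega\sum_jw_j(v_j+2v_j^-)\le\omega\|t\|_2\|Av\|_2+2\kappa r\|v\|_q+2\kappa\sigma=:Z. \tag{5}
$$
By (2), (5) and $\|v\|_q\le\|v\|_2$,
$$
2\kappa r\|v\|_q\le\kappa\rho Z+2\kappa r\tau\|Av\|_2 .
$$
Substituting this into the definition of $Z$ gives
$$
(1-\kappa\rho)Z\le2\kappa\sigma+\big(\omega\|t\|_2+2\kappa r\tau\big)\|Av\|_2,
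$$
and so $Z\le C\sigma+Dr(\|t\|_2+\tau)\|\eta\|_2$.

Finally, (5) shows that $\|v\|_p\le s^{1/p-1}Z$ for $p=1$ and for $p=q$. Hölder's inequality extends this to all $p\in[1,q]$, which proves (3). ∎

### C. The Width Inequality through a Finite Grid

For an integer $N\ge1$, let
$$
G_N=\Big\{\frac{u_1+\dots+u_N}{N}:\ u_1,\dots,u_N\in\{\pm e_1,\dots,\pm e_n\}\Big\},
$$
where $e_1,\dots,e_n$ is the standard basis. This set contains every $\pm e_j$. Counting multisets gives
$$
|G_N|\le\binom{2n+N-1}{N}\le\Big(e\Big(1+\frac{2n}{N}\Big)\Big)^N. \tag{6}
$$

**Lemma 1.** *Let $\alpha,\beta>0$. If a matrix $B$ satisfies $\alpha\|z\|_2^2\le\|Bz\|_2^2\le\beta\|z\|_2^2$ for all $z\in G_N$, then*
$$
\alpha\|v\|_2^2\le\|Bv\|_2^2+\frac\beta N\|v\|_1^2\qquad\text{for all }v\in\mathbb R^n.
$$

*Proof.* By homogeneity, assume $\|v\|_1=1$. Draw $u_1,\dots,u_N$ independently, each equal to $\operatorname{sign}(v_j)e_j$ with probability $|v_j|$. Their average $z$ lies in $G_N$ and has mean $v$. Jensen's inequality and the formula for the variance of an average give
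$$
\alpha\|v\|_2^2\le\alpha\,\mathbb E\|z\|_2^2\le\mathbb E\|Bz\|_2^2
=\|Bv\|_2^2+\frac{\mathbb E\|Bu_1\|_2^2-\|Bv\|_2^2}{N}\le\|Bv\|_2^2+\frac\beta N. \qquad ∎
$$

This is the computation of [7], [8], with the hypothesis imposed only at the points where it is used. The same computation underlies the analysis of grid search on the simplex by Nesterov and by de Klerk, Laurent and Sun (see [11]). Random rounding to a finite set also appears in work on sampling matrices [12] and on smallest singular values [13].

## III. MAIN RESULTS

From now on, $A$ has rows $a_i=a_{0,i}+\mu\mathbf 1$, where $\mu>0$ and the $a_{0,i}$ are independent. As in [1], they are *sub-isotropic* and *$1$-subgaussian*: for all unit vectors $z$ and all $\lambda\in\mathbb R$,
$$
\mathbb E\langle a_{0,i},z\rangle^2\ge1,\qquad \mathbb E\,e^{\lambda\langle a_{0,i},z\rangle}\le e^{\lambda^2}. \tag{7}
$$
For a fixed unit vector $z$, put $X_i=\langle a_{0,i},z\rangle$ and $\bar X=\frac1m\sum_iX_i$. Markov's inequality applied to $e^{\pm um\bar X/2}$ gives
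$$
\mathbb P(|\bar X|\ge u)\le2e^{-mu^2/4}\qquad(u>0). \tag{8}
$$

### A. Establishing the Width Inequality

Let $P=I-\frac1m\mathbf 1\mathbf 1^T$ be the orthogonal projection of $\mathbb R^m$ onto $\mathbf 1^\perp$, and set $B=PA$. Then $B$ does not depend on $\mu$, and $\|Bv\|_2\le\|Av\|_2$ for all $v$. The next lemma consists of standard Chernoff estimates with explicit constants.

**Lemma 2.** *For each fixed $z\in\mathbb R^n$, with probability at least $1-4e^{-m/50}$,*
$$
\frac m{16}\|z\|_2^2\le\|Bz\|_2^2\le4m\|z\|_2^2. \tag{9}
$$

*Proof.* We may assume $\|z\|_2=1$. Then $\|Bz\|_2^2=Q-m\bar X^2$, where $Q=\sum_iX_i^2$. Since $\frac17-\frac2{25}>\frac1{16}$, it suffices to have
$$
\bar X^2\le\tfrac2{25},\qquad Q\le4m,\qquad Q\ge\tfrac m7 .
$$
By (8), the first condition fails with probability at most $2e^{-m/50}$.

For the second, let $g$ be an independent standard normal variable. By (7),
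$$
\mathbb E\,e^{X_i^2/8}=\mathbb E\,e^{gX_i/2}\le\mathbb E\,e^{g^2/4}=\sqrt2 .
$$
Therefore $\mathbb P(Q>4m)\le(2/e)^{m/2}\le e^{-m/50}$.

For the third, apply $x^4\le(4/e)^4(e^x+e^{-x})$ at $x=\sqrt2X_i$. With (7), this gives $\mathbb EX_i^4\le128/e^2<18$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$
\mathbb E\,e^{-\lambda X_i^2}\le1-\lambda+9\lambda^2\le e^{-\lambda+9\lambda^2}\qquad(\lambda\ge0).
$$
With $\lambda=1/21$ we get $\mathbb P(Q<m/7)\le e^{m(-6\lambda/7+9\lambda^2)}=e^{-m/49}$. The three failure probabilities sum to at most $4e^{-m/50}$. ∎

**Corollary 1.** *If*
$$
m\ge\frac{384^2}{\rho^2}\,s^{2-2/q}\log\frac{en}{s}, \tag{10}
$$
*then with probability at least $1-e^{-m/64}$ the matrix $A$ satisfies (2) with $\tau=4/\sqrt m$.*

*Proof.* Put $K=r^2/\rho^2\ge s$, $L=\log(en/s)\ge1$ and $N=\lceil256K\rceil$. Then $2s\le N\le257K$, and (6) gives $|G_N|\le(2en/s)^N\le e^{2NL}$. By (10),
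$$
4|G_N|\le e^{516KL}\le e^{m/250}.
$$
By Lemma 2 and the union bound, (9) holds on all of $G_N$ except with probability at most $e^{m/250-m/50}\le e^{-m/64}$. When it holds, Lemma 1 gives, for all $v$,
$$
\|v\|_2^2\le\frac{16}m\|Bv\|_2^2+\frac{64}N\|v\|_1^2\le\frac{16}m\|Av\|_2^2+\frac{\rho^2}{4r^2}\|v\|_1^2 .
$$
Taking square roots yields (2). ∎

### B. Establishing the $\mathcal M^+$ Criterion

This step is the same as in [1] and [2].

**Lemma 3.** *With probability at least $1-2ne^{-\mu^2m/16}$, the matrix $A$ satisfies the $\mathcal M^+$ criterion with $t=\mathbf 1/(m\mu)$, and $\kappa\le3$, $\omega\le2$.*

*Proof.* For $z=e_j$ we have $w_j=1+\bar X/\mu$. By (8) with $u=\mu/2$ and a union bound over $j$, all $w_j$ lie in $[\frac12,\frac32]$ with the stated probability. ∎

### C. Main Theorem

**Theorem 3.** *Let $\rho\in(0,1/3)$, $q\ge2$ and $\mu>0$. Let $A\in\mathbb R^{m\times n}$ have independent rows $a_{0,i}+\mu\mathbf 1$ satisfying (7), and assume (10). With probability at least*
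$$
1-e^{-m/64}-2n\exp\Big(-\frac{\mu^2m}{16}\Big),
$$
*for all $x_0\in\mathbb R^n_+$, $\eta\in\mathbb R^m$ and $p\in[1,q]$, every solution $\hat x$ of (1) with $y=Ax_0+\eta$ obeys*
$$
\|\hat x-x_0\|_p\le\frac{C}{s^{1-1/p}}\sigma_s(x_0)_1+\frac{D}{s^{1/q-1/p}}\Big(\frac1{\sqrt m\,\mu}+\tau\Big)\|\eta\|_2 .
$$
*Here $\tau=4/\sqrt m$, and $C,D$ are given by (4), with the values $\kappa\le3$ and $\omega\le2$ belonging to $t=\mathbf 1/(m\mu)$.*

*Proof.* Intersect the events of Corollary 1 and Lemma 3. On the intersection $\kappa\rho<1$, so Theorem 2 applies, with $\|t\|_2=1/(\sqrt m\,\mu)$. ∎

## IV. COMPARISON WITH THE ORIGINAL STATEMENT

*Hypotheses and probability.* Theorem 6 of [1] assumes (7), identically distributed rows, subgaussian columns, and
$$
m\ge\frac{2\cdot384^2}{\rho^2}s^{2-2/q}\Big(2+\sqrt{\log(en/s)}\Big)^2+1,
$$
which implies (10). Its probability bound has $e^{-(m-1)/64}$ in place of our smaller $e^{-m/64}$.

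*Constants.* Its error bound has the same form as ours, with
$$
C_0=\frac{2\kappa(1+\kappa\rho)^2}{1-\kappa\rho}>C,\qquad D_0=\frac{2(3+\kappa\rho)}{1-\kappa\rho}\max\{\kappa,\omega\}>D .
$$
The value of $\tau$ produced in [1, Corollary 1] exceeds $16/\sqrt m$. Theorem 3 therefore implies [1, Theorem 6].

*Conventions.* In [1], $\kappa$ is defined as a minimum over $t$, while the main theorem is proved with $t=\mathbf 1/(m\mu)$. Theorem 2 covers both choices, since a minimizing $t$ also has $\kappa\le3$ and can be scaled to norm $1/(\sqrt m\,\mu)$. One could also read $\tau$ in [1] as an arbitrary NSP constant of $A$. The Appendix covers that reading.

*A numerical step in [1].* The proof of [1, Corollary 1] bounds the small ball probability at level $2\xi=\sqrt2$ from below by $1/4$. For standard Gaussian rows this probability is about $0.157$, so that step needs adjustment. Theorem 3 shows that the constants stated in [1, Theorem 6] are nevertheless valid.

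## V. CONCLUSIONS

The NNLS guarantee for biased subgaussian matrices follows from scalar Chernoff bounds, a count of multisets and the variance of an average. The component of $Av$ along $\mathbf 1$ carries the bias and, through non-negativity, bounds $\|v\|_1$ in terms of $\|v\|_q$. The orthogonal component is free of the bias and bounds $\|v\|_q$ in terms of $\|v\|_1$. Solving these two inequalities gives the theorem, with no appeal to empirical process theory, restricted isometries or the theory of $\ell_1$-recovery.

## APPENDIX

### A. Relation to the Null Space Property

This appendix is not used in the proof of Theorem 3. The $\ell_q$-NSP with parameters $(\rho,\tau)$ states that
$$
r\|v_T\|_q\le\rho\|v_{T^c}\|_1+r\tau\|Av\|_2\qquad\text{for all }v\text{ and all }|T|\le s. \tag{11}
$$
Inequality (2) implies (11) with $2\tau$ in place of $\tau$. To see this, insert $\|v_T\|_q\le\|v\|_2$ and $\|v\|_1\le r\|v_T\|_q+\|v_{T^c}\|_1$ into (2), and absorb $\frac\rho2\|v_T\|_q$ on the left. Corollary 1 thus also recovers the bias-independent NSP of [1].

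Now let $\tau$ be any constant for which (11) holds. We show that Theorem 2 remains true with (11) in place of (2), and with $(1+\rho)C<C_0$ in place of $C$.

Keep $v$, $S$ and $\sigma$ from its proof, and let $T$ index the $s$ largest $|v_j|$. Put $b=\|v_{S^c}\|_1$ and $h=\rho b+r\tau\|Av\|_2$. Since $\|v_{T^c}\|_1\le b$, (11) gives
$$
\|v_S\|_1\le\|v_T\|_1\le r\|v_T\|_q\le h .
$$
Summing as in (5), but only over $S^c$, we get
$$
b\le\omega\sum_{j\notin S}w_j(v_j+2v_j^-)\le\omega\|t\|_2\|Av\|_2+\kappa h+2\kappa\sigma=:Z'.
$$
Hence $h\le\rho Z'+r\tau\|Av\|_2$, and so
$$
(1-\kappa\rho)Z'\le2\kappa\sigma+(\omega\|t\|_2+\kappa r\tau)\|Av\|_2 .
$$
We also have $\|v_{T^c}\|_1\le Z'$ and $\|v_{T^c}\|_\infty\le h/s\le Z'/s$. Hölder's inequality, applied on $T$ and on $T^c$, now gives
$$
s^{1-1/p}\|v\|_p\le h+Z'\le\frac{2\kappa(1+\rho)\sigma+\big((1+\rho)\omega\|t\|_2+(1+\kappa)r\tau\big)\|Av\|_2}{1-\kappa\rho}.
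$$
The claim follows from $\|Av\|_2\le2\|\eta\|_2$.
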